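\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\def\R{\mathbb{R}}
\def\H{\mathcal{H}}
\def\SS{\mathcal{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Unbalanced metrics accelerate progressive decoupling: optimal local rates for polyhedral linkage problems with applications to stochastic linear programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The asymmetric inexact progressive decoupling algorithm (AIPDA) of Buscaglia, Lotito and Parente allows a penalty $r$ in its subproblems and an independent weight $\kappa$ in its correction step. Progressive hedging is the case $\kappa=r^2$. We show that leaving this case changes the order of the local rate. On a polyhedral convex problem with a nondegenerate limit and Friedrichs angle $\theta$, progressive hedging has factor $\cos\theta\approx1-\theta^2/2$. In the plane we compute the factor of AIPDA with constant parameters for almost every $\theta$; its minimum over $\kappa$ is $\rho=\tan(\pi/4-\theta/2)\approx1-\theta$. In any dimension, constant parameters give $\exp(-c\sin^2\theta/\sin\bar\theta)$, where $\bar\theta$ is the largest principal angle, and a memoryless choice of the relaxation parameter in $(0,2)$ gives factors arbitrarily close to $\rho$. We prove that no linear-span method has a dimension-free factor below $\rho$, and match this bound up to a polynomial with a deterministic instance of AIPDA. For two-stage linear programs with $s$ scenarios, few of them at a kink, the local number of iterations per digit drops from order $s$ to order $\sqrt s$.
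\end{abstract}

\section{Introduction}\label{sec:intro}

Many decomposition methods in convex optimization address a \emph{linkage problem}. Given a finite-dimensional Hilbert space $\H$, a subspace $\SS$ and a closed proper convex function $f$, one seeks
\begin{equation}\label{linkage}
x\in\SS,\quad w\in\SS^\bot\quad\text{such that}\quad w\in\partial f(x).
\end{equation}
The function is usually separable, and the subspace carries the coupling. The standard tools are the method of partial inverses \cite{Spi}, progressive hedging \cite{RW} and progressive decoupling \cite{Roc}. Buscaglia, Lotito and Parente \cite{BLP} have embedded them in the Asymmetric Inexact Progressive Decoupling Algorithm (AIPDA), which uses one metric $A$ in the subproblems and another metric $S$ in a correction step.

Let $P$ and $P^\bot$ be the orthogonal projections onto $\SS$ and $\SS^\bot$. With exact subproblems, proximal parameter $1$, $A=rI$ and $S=P+\kappa P^\bot$, an iteration of AIPDA computes
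\begin{equation}\label{prox}
\begin{gathered}
\hat x^k=\operatorname*{argmin}_x\Big\{f(x)-\langle w_k,x\rangle+\frac r2\norm{x-x_k}^2\Big\},\\
u_k=x_k-\hat x^k,\qquad p_k=Pu_k,\qquad q_k=P^\bot u_k.
\end{gathered}
\end{equation}
It stops if $u_k=0$. Otherwise it chooses $\tau_k\in(0,2)$ and sets
\begin{equation}\label{update}
x_{k+1}=x_k-a_kp_k,\quad w_{k+1}=w_k+r\gamma^2a_kq_k,\quad a_k=\tau_k\beta_k,\quad
\beta_k=\frac{\norm{p_k}^2+\norm{q_k}^2}{\norm{p_k}^2+\gamma^2\norm{q_k}^2},
\end{equation}
where $\gamma=\sqrt\kappa/r$. We call $\gamma$ the \emph{balance}. For $\gamma=1$ we have $\beta_k=1$, and the method is progressive hedging with relaxation $\tau_k$. For general $\gamma$ it belongs to the projective splitting family \cite{ES}, and is essentially the synchronous form of projective hedging \cite{EWW}.

In \cite{BLP} the correction step serves as a safeguard for nonsymmetric metrics and relative errors. The experiments there use $\kappa=\norm A_2$, with a passing comment that this does better than $\norm A_2^2$. That comment suggests the question studied here: \emph{can an unbalanced correction step improve the order of the convergence rate?} Three lines of earlier work bear on it.

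The first is \emph{local analysis}. For polyhedral $f$ and a nondegenerate limit, progressive hedging ends up as the Douglas--Rachford iteration for two subspaces \cite{LFP}. Its factor is $\cos\theta$, where $\theta$ is their Friedrichs angle \cite{BBNPW}, and relaxation does not improve it. Linear rates are also known for projective splitting \cite{JE} and for variable-metric progressive hedging \cite{BLP,ZYS}. We know of no result in which the correction step improves on the order $1-\Theta(\theta^2)$.

The second is \emph{acceleration by memory}. On linear programs, restarted averaging and restarted Halpern iterations reduce the dependence on the condition number from quadratic to linear, which is optimal up to constants \cite{AHLL,LY}. For the easier task of finding a point in the intersection of two subspaces, where no multiplier is needed, generalized alternating projections reach the factor $(1-\sin\theta)/(1+\sin\theta)$ \cite{FG}; see \cite{Bel} for a recent comparison of single-step and two-step methods in that setting.

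The third is the use of \emph{long steps}. Gradient descent on a quadratic is accelerated by Chebyshev step sizes \cite{You}, or by steps whose reciprocals follow the arcsine law \cite{PZ,Kal}. Chebyshev schedules of both signs do the same for bilinear games \cite{SA}. These steps are prescribed, and the iterates are not monotone. Exact line search, which resembles the correction step, falls into a slow zigzag \cite{Aka}, although random relaxation helps it in practice \cite{RS}. We use the Chebyshev and arcsine ideas below, together with the known fact that saddle point matrices with well separated diagonal blocks have real spectrum \cite{BS}.

We answer the question in the affirmative for polyhedral $f$. Put
\[
\rho(\theta)=\tan\Big(\frac\pi4-\frac\theta2\Big)=\sqrt{\frac{1-\sin\theta}{1+\sin\theta}}=1-\theta+O(\theta^2).
\]
In the plane, the unmodified iteration with $\tau_k\equiv1$ generates arcsine-distributed steps by itself and attains $\rho(\theta)$ at $\gamma=\tan(\theta/2)$ (Theorem~\ref{thm:plane}). In higher dimensions its gain over progressive hedging is of order $1/\sin\bar\theta$, where $\bar\theta$ is the largest principal angle (Theorem~\ref{thm:const}). The restriction imposed by $\bar\theta$ disappears when $\tau_k$ is chosen by a simple random rule (Theorem~\ref{thm:random}). Finally, $\rho(\theta)$ is the exact dimension-free limit for linear-span methods with arbitrary memory and penalties, and AIPDA reaches it (Theorems~\ref{thm:lower} and~\ref{thm:two}). Every algorithm that we analyze is an instance of AIPDA. It therefore stores no past vectors and converges globally on every solvable monotone linkage problem.

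Section~\ref{sec:prelim} derives the local model. Section~\ref{sec:const} treats constant parameters, and Section~\ref{sec:opt} the optimal rate. Section~\ref{sec:aipha} applies the results to stochastic linear programs, and Section~\ref{sec:concl} discusses their scope.

\section{Preliminaries}\label{sec:prelim}

Throughout, $f$ is polyhedral and \eqref{linkage} has a solution. We use the following case of \cite[Corollary 2]{BLP}: if $\kappa$ is fixed, the penalties stay in a compact subset of $(0,\infty)$, and the $\tau_k$ stay in a compact subset of $(0,2)$, then the iterates converge to a solution $(x^*,w^*)$. We write
\[
e_k=x_k-x^*,\qquad \omega_k=(w_k-w^*)/\sqrt\kappa,\qquad z_k=e_k+\omega_k,
\]
and call $\limsup_k\norm{z_k}^{1/k}$ the \emph{R-factor}. It is zero if the algorithm stops.

The limit is \emph{nondegenerate} if $w^*$ lies in the relative interior of $K=\partial f(x^*)$. In that case let $V=(K-w^*)^\bot$, and let $J$ be the orthogonal projection onto $V$. For small $y$, the difference $f(x^*+y)-f(x^*)$ is the support function of $K$ at $y$. Hence $\partial f(x^*+y)=K$ for small $y\in V$. Also, $K$ contains a neighborhood of $w^*$ in $w^*+V^\bot$. So, for large $k$, the point $x^*+J(e_k+\gamma\omega_k)$ satisfies the optimality condition of \eqref{prox}, and
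\begin{equation}\label{local}
u_k=(I-J)e_k-\gamma J\omega_k,\qquad e_{k+1}=e_k-a_kp_k,\qquad \omega_{k+1}=\omega_k+\gamma a_kq_k.
\end{equation}
We call these iterations the \emph{local phase}.

The recursion has a symmetry. Exchanging $(e,\SS,V)$ with $(\omega,\SS^\bot,V^\bot)$ turns an iteration with balance $1/\gamma$ into one with balance $\gamma$, through
\begin{equation}\label{dual}
(u_k,\ \beta_k,\ \tau_k)\longmapsto(-\gamma u_k,\ \beta_k/\gamma^2,\ \tau_k).
\end{equation}
It therefore suffices to study $0<\gamma\le1$, in which case $1\le\beta_k\le\gamma^{-2}$.

By the classical decomposition of a pair of subspaces \cite{Hal}, $\H$ is the orthogonal sum of
\[
\SS\cap V,\qquad \SS^\bot\cap V^\bot,\qquad \SS\cap V^\bot,\qquad \SS^\bot\cap V
\]
and of planes in which $\SS$ and $V$ are the lines spanned by $(1,0)$ and $(\cos\theta_i,\sin\theta_i)$, with $0<\theta_i<\pi/2$. The \emph{Friedrichs angle} $\theta$ is the least $\theta_i$, or $\pi/2$ if there is no such plane. We put $\mu=\sin\theta$.

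The residual $u_k$ has no component in the first two intersections. The components of $z_k$ there are thus constant, hence zero, and we discard them. The components in the last two intersections keep their directions, so we treat them as the two coordinates of an \emph{extra plane} with angle $\pi/2$. Define
\[
W=(I-J)P+JP^\bot,\qquad \Gamma=P+\gamma^2P^\bot,\qquad H=W\Gamma,
\]
and $\norm v_\Gamma^2=\langle\Gamma v,v\rangle$. Then $u_k=W(e_k-\gamma\omega_k)$, and $\beta_k=\beta(u_k)$ with $\beta(v)=\norm v^2/\norm v_\Gamma^2$. On each plane,
\begin{equation}\label{blocks}
W_i^{-1}=\begin{pmatrix}1&-\cot\theta_i\\ \cot\theta_i&1\end{pmatrix},\qquad
H_i=\sin\theta_i\begin{pmatrix}\sin\theta_i&\gamma^2\cos\theta_i\\-\cos\theta_i&\gamma^2\sin\theta_i\end{pmatrix}.
\end{equation}

\begin{lemma}\label{lem:local}
In the local phase, with a fixed $\gamma\in(0,1]$, the following statements hold.
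\begin{enumerate}
\item[(a)] $\norm{z_{k+1}}^2=\norm{z_k}^2-\tau_k(2-\tau_k)\beta_k\norm{u_k}^2$.
\item[(b)] $\mu\norm{e_k-\gamma\omega_k}\le\norm{u_k}\le\norm{z_k}$ and $u_{k+1}=(I-a_kH)u_k$. In particular, the R-factor can be computed from $u_k$.
\item[(c)] If $\gamma<\tan(\theta/2)$, each $H_i$ has real eigenvalues $\gamma^2\le\lambda_i^-<\lambda_i^+\le1$, with $\lambda_i^-\le2\gamma^2$. Every eigenvector $v$ of $H$ with eigenvalue $\lambda$ satisfies $\norm v_\Gamma^2=\lambda\norm v^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $e_k\perp\omega_k$, \eqref{local} gives $\langle e_k-\gamma\omega_k,u_k\rangle=\norm{u_k}^2$. Thus
\[
\norm{z_{k+1}}^2=\norm{z_k}^2-2a_k\norm{u_k}^2+a_k^2\norm{u_k}_\Gamma^2,
\]
which is (a). Item (b) follows from \eqref{local}, because $W_i$ is $\sin\theta_i$ times a rotation.

The matrix $H_i$ has trace $(1+\gamma^2)\sin^2\theta_i$ and determinant $\gamma^2\sin^2\theta_i$. Its discriminant is positive exactly when $\sin\theta_i>2\gamma/(1+\gamma^2)$, that is, when $\gamma<\tan(\theta_i/2)$. If $Hv=\lambda v$, then $\norm v_\Gamma^2=\lambda\langle W^{-1}v,v\rangle=\lambda\norm v^2$, so $\lambda\in[\gamma^2,1]$. Finally, $1/\lambda_i^-+1/\lambda_i^+=1+\gamma^{-2}$ gives $\lambda_i^-\le2\gamma^2$.
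\end{proof}

We also need a standard consequence of Jensen's formula. For real $a,b$, not both zero,
\begin{equation}\label{jensen}
\exp\Big(\frac1\pi\int_0^\pi\log|a+b\cos2\varphi|\,d\varphi\Big)=
\begin{cases}\frac12\big(|a|+\sqrt{a^2-b^2}\big),&|a|\ge|b|,\\[2pt] \frac12|b|,&|a|\le|b|.\end{cases}
\end{equation}

\section{AIPDA with constant parameters}\label{sec:const}

In this section $r$ and $\kappa$ are fixed, $\tau_k\equiv1$, and the limit is nondegenerate. We number the iterations so that the local phase begins at $k=0$.

\begin{theorem}\label{thm:plane}
Let $\H$ be a plane in which $\SS$ and $V$ are lines at an angle $\theta$, with $\theta/\pi$ irrational. Let $0<\gamma\le1$ and $y=2\gamma/(1+\gamma^2)$. Then the R-factor is at most
\[
\varrho(\theta,\gamma)=\begin{cases}
\dfrac{\cos\theta+\sqrt{y^2-\sin^2\theta}}{1+y},&\gamma\ge\tan(\theta/2),\\[10pt]
\dfrac{1-\gamma}{1+\gamma},&\gamma\le\tan(\theta/2),
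\end{cases}
\]
with equality for almost every direction of $u_0$. We have $\varrho(\theta,\gamma)<\cos\theta$ for $\tan^2(\theta/2)<\gamma<1$. The minimum over $\gamma$ is $\rho(\theta)$, attained at $\gamma=\tan(\theta/2)$.
\end{theorem}

\begin{proof}
Identify $u=(p,q)$ with $p+iq=|u|e^{i\varphi}$. By \eqref{blocks}, $W$ is multiplication by $-ie^{i\theta}\sin\theta$. Moreover,
\[
\beta(u)\Gamma u=(1-i\chi)u,\qquad \chi=\frac{(1-\gamma^2)pq}{p^2+\gamma^2q^2}.
\]
Hence $u-\beta(u)Hu=e^{i\theta}(\cos\theta+\chi\sin\theta)u$. In other words,
\begin{equation}\label{rotation}
u_{k+1}=e^{i\theta}h(\varphi_k)u_k,\qquad
h(\varphi)=\frac{(1+\gamma^2)\cos\theta+(1-\gamma^2)\cos(2\varphi-\theta)}{1+\gamma^2+(1-\gamma^2)\cos2\varphi}.
\end{equation}
Since $h$ is real, $\varphi_k=\varphi_0+k\theta$ modulo $\pi$ unless the algorithm stops.

By \eqref{jensen}, the mean of $\log|h|$ over a period is $\log\varrho(\theta,\gamma)$. Apply Weyl's equidistribution theorem to the continuous functions $\max\{\log|h|,-n\}$ and let $n\to\infty$. This gives the upper bound. Birkhoff's ergodic theorem gives equality for almost every $\varphi_0$.

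The first branch of $\varrho$ equals $\cos\theta$ at $y=1$. Its derivative in $y$ has the sign of $y+\sin^2\theta-\cos\theta\sqrt{y^2-\sin^2\theta}$, which is positive. The second branch decreases in $\gamma$ and equals $\cos\theta$ at $\gamma=\tan^2(\theta/2)$. The two branches meet at the value $\rho(\theta)$.
\end{proof}

\begin{remark}\label{rem:arcsine}
By \eqref{dual}, the weight $\kappa=r^2$ of progressive hedging is a strict local \emph{maximizer} of the factor. The mechanism behind the gain is visible in
\[
1/\beta_k=\cos^2\varphi_k+\gamma^2\sin^2\varphi_k.
\]
As $\varphi_k$ rotates, these numbers follow the arcsine law on $[\gamma^2,1]$, which is the limiting distribution of the Chebyshev zeros. By Lemma~\ref{lem:local}(c), this interval contains the spectrum of $H$ once $\gamma<\tan(\theta/2)$.
\end{remark}

With several planes, all of them share one step $\beta_k$, and \eqref{rotation} is lost. The next theorem shows that long steps still occur along every orbit. Let $\bar\theta\in[\theta,\pi/2]$ be an upper bound for the angles $\theta_i<\pi/2$. If $e_0$ has a nonzero component in $\SS\cap V^\bot$, we require $\bar\theta=\pi/2$. Put $\bar\mu=\sin\bar\theta$.

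\begin{theorem}\label{thm:const}
There are absolute constants $C,c>0$ such that, if $0<\gamma\le\sin\theta$, then
\[
\norm{z_k}\le C\exp\Big(-\frac{c\,\gamma^2k}{\sin\bar\theta}\Big)\norm{z_0}\qquad\text{for all }k\ge0.
\]
The order of the exponent is sharp: if some $\theta_i$ equals $\pi/m$ for an integer $m\ge3$, and $\gamma\le1/(2m)$, then \eqref{local} has an orbit with R-factor at least $\exp(-4\gamma^2m)$.
\end{theorem}

\begin{proof}
Let $\sigma_k=\sum_{j<k}\beta_j$. We prove, with absolute constants, that
\begin{equation}\label{twoclaims}
\norm{z_k}\le C_1e^{-c_1\gamma^2\sigma_k}\norm{z_0}\qquad\text{and}\qquad k\le C_2\,\bar\mu\,(\sigma_k+\gamma^{-2}).
\end{equation}
Together these give the upper bound.

\emph{Step 1: the first inequality.} Let $k$ be the first index with $\sigma:=\sigma_k\ge16\gamma^{-2}$, so that $\sigma\le17\gamma^{-2}$. Put
\[
\Delta^2=\norm{z_0}^2-\norm{z_k}^2=\sum_{j<k}\beta_j\norm{u_j}^2.
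\]
Let $\bar p,\bar q,\bar\omega$ be the averages of $p_j,q_j,\omega_j$ over $j<k$ with weights $\beta_j/\sigma$. Summing \eqref{local} gives $\norm{\bar p}\le2\norm{z_0}/\sigma$ and $\norm{\bar q}\le2\norm{z_0}/(\gamma\sigma)$. On each plane $-\gamma\omega=p\cot\theta_i+q$, and $\cot\theta_i\le1/\gamma$. Therefore
\[
\norm{\bar\omega}\le\frac{4\norm{z_0}}{\gamma^2\sigma}\le\frac{\norm{z_0}}4.
\]
For every $j<k$, the Cauchy--Schwarz inequality gives $\norm{\omega_j-\bar\omega}\le\gamma\sum_{i<k}\beta_i\norm{q_i}\le\sqrt{17}\,\Delta$. For some $j<k$ we have $\norm{u_j}\le\Delta/\sqrt\sigma$, and then $\norm{e_j}\le\Delta/4$ by Lemma~\ref{lem:local}(b). For that $j$,
\[
\norm{z_k}\le\norm{z_j}\le5\Delta+\norm{z_0}/4.
\]
So either $\norm{z_k}\le\norm{z_0}/2$ or $\Delta\ge\norm{z_0}/20$. In both cases $\norm{z_k}^2\le\frac{399}{400}\norm{z_0}^2$. Repeating the argument proves the first inequality.

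\emph{Step 2: slow indices.} Fix a sufficiently small absolute constant $\epsilon>0$. The constants implied by $O(\cdot)$ below are absolute and do not depend on $\epsilon$. If $\bar\mu\ge\epsilon^2$, the second inequality follows from $\beta_j\ge1$. Assume then that $\bar\mu<\epsilon^2$, and put $L=\epsilon/\bar\mu$.

Call $j$ \emph{slow} if $p_j\ne0$ and $\eta_j:=\norm{q_j}/\norm{p_j}\le L$. Since $\gamma L\le\epsilon$, a slow index satisfies
\begin{equation}\label{slow}
\tfrac12(1+\eta_j^2)\le\beta_j\le1+\eta_j^2\le2L^2.
\end{equation}
Any other iteration has $\beta_j\ge L^2/2\ge1/(2\bar\mu)$, so at most $2\bar\mu\sigma_k$ of them precede $k$.

Consider a maximal run of consecutive slow indices, renumbered as $0,\dots,l-1$. It suffices to show that the run is finite and that
\begin{equation}\label{run}
\sigma_l\le16L/\mu,\qquad l=O(\sigma_l/L).
\end{equation}
Indeed, $16L/\mu\le\gamma^{-2}$, so the runs that begin before $k$ have total step length at most $\sigma_k+\gamma^{-2}$.

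\emph{Step 3: motion during a run.} Normalize $\norm{p_0}=1$. For now, let $l$ be the first index that is not slow or has $\sigma_l\ge20L/\mu$. By \eqref{slow}, $\sigma_l\le21L/\mu$.

Let $\Theta$ be the diagonal matrix of the angles $\theta_i<\pi/2$. We identify $p_j$ with its coordinates in the corresponding planes, since it has no other component. Write $q_j=(q_j',q_j'')$, where $q_j''$ is the component in $\SS^\bot\cap V$. With $B=\sin\Theta\cos\Theta$, \eqref{blocks} gives
\begin{align*}
p_{j+1}&=(I-\beta_j\sin^2\Theta)p_j-\beta_j\gamma^2Bq_j',\\
q_{j+1}'&=q_j'+\beta_j\big(Bp_j-\gamma^2(\sin^2\Theta)q_j'\big),\qquad q_{j+1}''=(1-\beta_j\gamma^2)q_j''.
\end{align*}
For $j<l$, the diagonal entries of $I-\beta_j\sin^2\Theta$ lie in $[0,1]$. Also $\gamma^2\bar\mu L\sigma_l\le21\epsilon^2\mu/\bar\mu$. It follows first that $\norm{p_j}\le2$ for $j\le l$, and then that
\[
p_j=\tilde p_j+O(\epsilon^2\mu/\bar\mu),\qquad \tilde p_j=\prod_{i<j}(I-\beta_i\sin^2\Theta)\,p_0.
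\]
Put $b_j=(B\tilde p_j,0)$, so that $\norm{b_j}\le\bar\mu$. Since $\gamma^2L\le\epsilon\mu$,
\begin{equation}\label{velocity}
q_{j+1}-q_j=\beta_j\big(b_j+O(\epsilon\mu)\big)\qquad(j<l).
\end{equation}
In particular, $\norm{q_j}\le3L$ for all $j\le l$.

The vector $p_j+(\tan\Theta)q_j'$ changes by $-\beta_j\gamma^2(\tan\Theta)q_j'$ in one iteration, hence by $O(\epsilon^2)$ in total. Thus $\norm{p_j-p_0}=O(\epsilon)$. For small $\epsilon$ we obtain $\norm{p_j}\ge1/2$ and $\norm{b_j}\ge\mu/2$ for all $j\le l$.

The coordinates of $b_j$ keep their signs and decrease in absolute value. So $\langle b_i,b_j\rangle\ge\norm{b_j}^2$ and $\norm{b_j}\le\norm{b_i}$ whenever $i\le j$. Summing \eqref{velocity} now gives, for $i\le j\le l$,
\begin{equation}\label{twosided}
\norm{q_j-q_i}\ge\tfrac12(\sigma_j-\sigma_i)\norm{b_j},\qquad \norm{q_l-q_j}\le\tfrac32\sigma_l\norm{b_j}.
\end{equation}
The first estimate, with $i=0$ and $j=l$, gives $\sigma_l\le16L/\mu$. Hence $l$ is the true end of the run, and $\norm{q_l}>L/2$.

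\emph{Step 4: counting.} We claim that, for all $\Lambda\ge1$,
\begin{equation}\label{level}
\sum_{j<l,\ \eta_j\le\Lambda}\beta_j\le49\,\Lambda\sigma_l/L.
\end{equation}
This is trivial if $\Lambda>L/8$ or the sum is empty. Otherwise, let $i$ and $j$ be the first and last indices in the sum. Then $\norm{q_i},\norm{q_j}\le2\Lambda\le L/4$. The second estimate in \eqref{twosided} gives $\norm{b_j}\ge L/(6\sigma_l)$, and the first then gives $\sigma_j-\sigma_i\le48\Lambda\sigma_l/L$. Since $\norm{b_j}\le\bar\mu$, we also have $\sigma_l\ge L^2$. Thus $\beta_j\le2\Lambda^2\le\Lambda\sigma_l/L$, and \eqref{level} follows.

By \eqref{slow} and \eqref{level}, there are $O(\sigma_l/L)$ indices with $\eta_j\le1$, and $O(\sigma_l/(\Lambda L))$ indices with $\Lambda/2<\eta_j\le\Lambda$. Summing over $\Lambda=2,4,8,\dots$ proves \eqref{run}, and hence \eqref{twoclaims}.

\emph{Step 5: sharpness.} Start in the plane of angle $\pi/m$ with $\varphi_0=\pi/2-\pi/(2m)$. Lemma~\ref{lem:local}(c) applies to this plane. By \eqref{blocks}, an eigenvector for $\lambda^+$ has $pq\le0$, so $u_0$ has a nonzero component along the eigenvector for $\lambda^-$. By \eqref{rotation}, the angles have period $m$, and over one period
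\[
\sum_j\beta_j\le\sum_{j=1}^{m}\csc^2\frac{(2j-1)\pi}{2m}=m^2.
\]
That component is therefore multiplied in each period by $\prod_j(1-\beta_j\lambda^-)\ge1-2\gamma^2m^2\ge e^{-4\gamma^2m^2}$.
\end{proof}

\section{The optimal local rate}\label{sec:opt}

For $\gamma=\sin\theta$, Theorem~\ref{thm:const} gives an exponent of order $\sin\theta$ when the angles are comparable, and no gain when $\bar\theta$ is of order one. We now use the remaining parameters of AIPDA to remove this dependence. An unbalanced metric remains essential. For $\gamma=1$, any real step $a$ multiplies the squared error in the plane of angle $\theta$ by $1-a(2-a)\sin^2\theta\ge\cos^2\theta$.

\subsection{Constant metrics and random relaxation}

The next algorithm draws its steps from the distribution in Remark~\ref{rem:arcsine}, and takes a step only if $\beta_k$ certifies it.

\begin{algorithm}[H]
\caption{Randomly relaxed AIPDA}\label{alg:random}
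\begin{enumerate}
\item \textit{Initialization:} Choose $x_0\in\SS$, $w_0\in\SS^\bot$, $r>0$ and $\gamma\in(0,1)$.
\item \textit{Proximal step:} Compute \eqref{prox}, and stop if $u_k=0$.
\item \textit{Update:} Draw $\psi_k$ uniformly from $[0,\pi]$, independently of the past, and let $t_k=\cos^2\psi_k+\gamma^2\sin^2\psi_k$. If $1/t_k\le(2-\gamma^2)\beta_k$, set $a_k=1/t_k$. Otherwise \emph{reject} the draw and set $a_k=1$. Apply \eqref{update} and return to the proximal step.
\end{enumerate}
\end{algorithm}

Here $\tau_k=a_k/\beta_k\in[\gamma^2,2-\gamma^2]$, so every realization converges to a solution.

\begin{theorem}\label{thm:random}
With probability one, the following holds for Algorithm~\ref{alg:random}. If the limit is nondegenerate and $\gamma<\tan(\theta/2)$, then the R-factor is at most $(1-\gamma)/(1+\gamma)$. This bound tends to $\rho(\theta)$ as $\gamma\uparrow\tan(\theta/2)$.
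\end{theorem}

\begin{proof}
Let $\nu$ be the law of $t_k$, and let $\varrho=(1-\gamma)/(1+\gamma)$. By \eqref{jensen},
\begin{equation}\label{flat}
\int\log|1-\lambda/t|\,d\nu(t)=\log\varrho\qquad\text{for all }\lambda\in[\gamma^2,1].
\end{equation}
For a threshold $c$, put $U_c(\lambda)=\int_{t\ge c}\log|1-\lambda/t|\,d\nu(t)$. This function is nonincreasing on $[\gamma^2,1]$. For $\lambda\le c$, the integrand is nonincreasing in $\lambda$. For $\lambda\ge c$, \eqref{flat} gives $U_c(\lambda)=\log\varrho-\int_{t<c}\log(\lambda/t-1)\,d\nu(t)$.

The draw $t_j$ is accepted exactly when $t_j\ge c_j:=1/((2-\gamma^2)\beta_j)$, and $c_j$ depends only on earlier draws. Since $\log|1-\lambda/t|$ is square integrable for $\nu$, the strong law for martingales gives, for each fixed $\lambda$ and almost surely,
\begin{equation}\label{mart}
\sum_{j<k,\ t_j\ge c_j}\log|1-\lambda/t_j|=\sum_{j<k}U_{c_j}(\lambda)+o(k).
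\end{equation}
A polyhedral function has finitely many distinct subdifferentials, so only finitely many eigenvalues $\lambda$ can arise. Fix a realization that does not stop, such that for all these $\lambda\in[\gamma^2,1]$ no draw equals $\lambda$, \eqref{mart} holds, and the ordinary strong law holds for $\log|1-\lambda/t_j|$ and its square. Discard the iterations before the local phase.

By Lemma~\ref{lem:local}, we can write $u_k=\sum_\lambda\Pi_k(\lambda)v_\lambda$, where the $v_\lambda\ne0$ are eigenvectors of $H$ and $\Pi_k(\lambda)=\prod_{j<k}(1-a_j\lambda)$. Let $\lambda_0$ be the least eigenvalue in the sum. If $\lambda_0=1$, a rejection would stop the algorithm; so there is none, and \eqref{flat} gives the result.

Assume $\lambda_0<1$, and let $R_k$ count the rejections before iteration $k$. A rejection multiplies $\Pi_k(\lambda)$ by $1-\lambda$. By \eqref{mart} and the monotonicity of $U_c$, there is $\zeta\in(0,1)$ such that
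\begin{equation}\label{ratio}
|\Pi_k(\lambda)/\Pi_k(\lambda_0)|\le e^{o(k)}\zeta^{R_k}\qquad\text{for every }\lambda>\lambda_0\text{ in the sum}.
\end{equation}
In particular, $\norm{u_k}\le e^{o(k)}|\Pi_k(\lambda_0)|$.

Fix $\delta\in(0,1-\gamma^2)$, and call a rejection at iteration $j$ \emph{bad} if $\beta_j<1/((1+\delta)\lambda_0)$. The function $\beta$ is continuous and invariant under scaling, and $\beta(v_{\lambda_0})=1/\lambda_0$. At a bad rejection, one of the ratios in \eqref{ratio} is therefore at least a positive constant independent of $j$. This forces $R_j=o(j)$ along the bad rejections. Looking at the last one before $k$, we see that only $o(k)$ bad rejections precede $k$.

At any other rejection, $t_j<(1+\delta)\lambda_0/(2-\gamma^2)$. Since $\lambda_0\ge\gamma^2$, this gives
\[
1-\lambda_0\le M_\delta\,|1-\lambda_0/t_j|,\qquad M_\delta=\frac{(1-\gamma^2)(1+\delta)}{1-\gamma^2-\delta}.
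\]
By the Cauchy--Schwarz inequality, the terms $\log|1-\lambda_0/t_j|$ at the bad rejections add up to $o(k)$ in absolute value. Hence
\[
\log|\Pi_k(\lambda_0)|\le\sum_{j<k}\log|1-\lambda_0/t_j|+k\log M_\delta+o(k)=k\log(\varrho M_\delta)+o(k).
\]
Letting $\delta\to0$ completes the proof.
\end{proof}

\subsection{A lower bound for methods with memory}

A \emph{linear-span method} solves \eqref{prox} at points $(x_j,w_j)$, with arbitrary penalties $r_j>0$, subject only to
\[
x_j\in x_0+\operatorname{span}\{p_i:i<j\},\qquad w_j\in w_0+\operatorname{span}\{q_i:i<j\}.
\]
The penalties and coefficients may depend on the problem in any way. The class contains \eqref{prox}--\eqref{update} and its inertial, anchored, restarted and Anderson-accelerated versions. The extremal argument in the next proof follows Nemirovsky \cite{Nem}. The additional ingredient is a determinant, which accounts for variable penalties and for separate coefficients on $\SS$ and $\SS^\bot$.

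\begin{theorem}\label{thm:lower}
Let $0<\theta<\pi/2$ and $k\ge1$, and fix the weight $\kappa$ in the definition of $z_k$. There is a polyhedral problem of dimension $4(k+1)$, with a unique solution, which is nondegenerate and has Friedrichs angle $\theta$, and there is a starting point with $z_0\ne0$, such that every linear-span method satisfies
\[
\norm{z_k}\ge\rho(\theta)^k\norm{z_0}.
\]
\end{theorem}

\begin{proof}
We take $f$ to be the indicator function of $V$, on an orthogonal sum of planes with angles in $[\theta,\pi/2]$. The unique solution is $(0,0)$, and it is nondegenerate. Whatever the method does, its run on this problem has the form
\[
z_j=z_0+\sum_{i<j}C_{ji}u_i,\qquad u_j=(P-JD_j)z_j,
\]
where each $C_{ji}$ and $D_j$ is a linear combination of $P$ and $P^\bot$. Freeze these coefficients. On a plane of angle $\phi$ they define a $2\times2$ matrix $E(\phi)$ that maps the initial error to the $k$th one.

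We claim that $\det E(\phi)=Q(\sin^2\phi)$ for a polynomial $Q$ with $\deg Q\le k$ and $Q(0)=1$. To see this, let the $j$th subproblem use its own angle $\phi_j$. As a function of $\phi_j$ alone, $E=F_0+F_1J(\phi_j)F_2$ with constant matrices $F_0,F_1,F_2$. Since $J(\phi_j)$ has rank one,
\[
\det E=\det F_0+\operatorname{tr}\big(\operatorname{adj}(F_0)F_1J(\phi_j)F_2\big).
\]
So $\det E$ lies in the span of $1,\cos2\phi_j,\sin2\phi_j$ in each of its $k$ variables. When all the angles equal $\phi$, it is a trigonometric polynomial of degree at most $k$ in $2\phi$. It is even, because changing the sign of $\phi$ conjugates $E$ by $\operatorname{diag}(1,-1)$. Finally, $D_j$ is the identity on $\SS$, so at $\phi=0$ all the $u_j$ vanish and $E=I$. This proves the claim.

Let $\sin^2\theta_0,\dots,\sin^2\theta_k$ be the extreme points of the Chebyshev polynomial of degree $k$ on $[\mu^2,1]$. Let $\ell_i$ be the values at $0$ of the associated Lagrange basis polynomials. These values alternate in sign. With $T_k$ the usual Chebyshev polynomial, we thus have
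\[
\sum_i\ell_iQ(\sin^2\theta_i)=1,\qquad \sum_i|\ell_i|=T_k\Big(\frac{1+\mu^2}{1-\mu^2}\Big)\le\rho(\theta)^{-2k}.
\]
Use two planes for each $\theta_i$, with initial errors $|\ell_i|^{1/2}(1,0)$ and $|\ell_i|^{1/2}(0,1)$. This choice does not depend on the method. Then $\norm{z_0}^2\le2\rho(\theta)^{-2k}$, while, in terms of the Frobenius norm,
\[
\norm{z_k}^2=\sum_i|\ell_i|\,\norm{E(\theta_i)}_F^2\ge2\sum_i|\ell_i|\,|\det E(\theta_i)|\ge2.\qedhere
\]
\end{proof}

\subsection{A matching deterministic bound}

Theorem~\ref{thm:random} is asymptotic for each fixed problem, whereas the dimension in Theorem~\ref{thm:lower} grows with $k$. To obtain a bound that is uniform in the dimension, we use the fact that AIPDA lets the penalty jump while $\kappa$ stays fixed.

\begin{algorithm}[H]
\caption{AIPDA with two penalties}\label{alg:two}
\begin{enumerate}
\item \textit{Initialization:} Choose $x_0\in\SS$, $w_0\in\SS^\bot$, $\kappa>0$, $\theta_*\in(0,\pi/4]$ and an integer $N\ge2$. Put
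\[
\mu_*=\sin\theta_*,\qquad \gamma=\frac{\mu_*\rho(\theta_*)^{2N}}{3N},\qquad \ell=\mu_*^2-2\gamma^2,\qquad \delta=\frac1{4N}.
\]
Let $Z$ be the set of zeros of the Chebyshev polynomial of degree $N$ on $[\ell,1]$.
\item \textit{Primal sweep:} Set $r=\sqrt\kappa/\gamma$ and mark all of $Z$ as unused. While unused zeros remain, compute \eqref{prox}, stopping if $u_k=0$. If some unused $t$ has $1/t\le(2-\delta)\beta_k$, choose any such $t$, mark it as used and apply \eqref{update} with $\tau_k=1/(t\beta_k)$. Otherwise end the sweep without updating.
\item \textit{Dual sweep:} Repeat Step 2 with $r=\gamma\sqrt\kappa$, that is, with balance $1/\gamma$. Use $\beta_k/\gamma^2$ in place of $\beta_k$ in the test and in the choice of $\tau_k$. Then return to Step 2.
\end{enumerate}
\end{algorithm}

All relaxation parameters lie in $[\gamma^2,2-\delta]$. The largest zero always passes the test, so each sweep makes at least one update. Hence the iterates converge to a solution. A \emph{round}, meaning a primal sweep followed by a dual sweep, solves at most $2N$ subproblems.

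\begin{theorem}\label{thm:two}
Suppose that the limit of Algorithm~\ref{alg:two} is nondegenerate and that $\theta\ge\theta_*$. Then each round in the local phase multiplies $\norm z$ by at most
\[
CN\mu_*^{-2}\rho(\theta_*)^{2N},
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Write $\rho=\rho(\theta_*)$ and $\Pi(\lambda)=\prod_{t\in Z}(1-\lambda/t)$. Since $\sqrt\ell\ge\mu_*-2\gamma^2/\mu_*$ and $8N\gamma^2\le\mu_*$,
\[
\varepsilon:=\max_{[\ell,1]}|\Pi|\le2\Big(\frac{1-\sqrt\ell}{1+\sqrt\ell}\Big)^N\le6\rho^{2N}.
\]
Consider a primal sweep that starts with $\norm z=1$. By Lemma~\ref{lem:local}(c) and the formula for the trace,
\[
\lambda_i^-\le2\gamma^2\le\ell\le\lambda_i^+\le1,\qquad \lambda_i^+-\lambda_i^-\ge\tfrac12\sin^2\theta_i.
\]
Split $u=u^++u^-$ according to these two groups of eigenvalues. On each plane we have $H_i^{-1}u=(e,-\omega/\gamma)$, $\norm u\le\sin\theta_i\norm z$, and
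\[
(\lambda_i^+-\lambda_i^-)u^-=(\lambda_i^+I-H_i)u=\gamma^2\sin^2\theta_i\,H_i^{-1}u-\lambda_i^-u.
\]
So initially $\norm{u^-}\le4\gamma$ and $\norm{u^+}\le3$. The factors $1-\lambda_i^-/t$ lie in $[0,1]$, so $\norm{u^-}\le4\gamma$ throughout the sweep.

If all the zeros are used, the sweep ends with $\norm u\le3\varepsilon+4\gamma$. Otherwise, let $t$ be the largest unused zero. For $\lambda>(2-2\delta)t$, every unused factor of $\Pi(\lambda)$ has modulus at least $1-2\delta$, and $(1-2\delta)^N\ge1/2$. The product of the used factors is therefore at most $2\varepsilon$ in modulus at every such eigenvalue $\lambda_i^+$.

Write the final residual as $u=v+y$, where $v$ collects the components with eigenvalues $\lambda_i^+\le(2-2\delta)t$. We have just shown that $\norm y\le6\varepsilon+4\gamma$. The components of $v$ lie in different planes, so Lemma~\ref{lem:local}(c) gives $\norm v_\Gamma^2\le(2-2\delta)t\norm v^2$. Since $t$ failed the test,
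\[
\sqrt{(2-\delta)t}\,\norm u<\norm u_\Gamma\le\sqrt{(2-2\delta)t}\,\norm u+3\norm y.
\]
It follows that $\norm u\le9\norm y/(\delta\sqrt\ell)$.

In both cases, Lemma~\ref{lem:local}(b) shows that the sweep ends with $\norm e\le\eta$, where $\eta=C'N\mu_*^{-2}\rho^{2N}$ and $C'$ is absolute. During the sweep $\norm{u_k}\le\norm{z_k}\le1$ and $a_k\le1/\ell$, so $\omega$ moves by at most $\gamma N/\ell\le\eta$. By the symmetry \eqref{dual}, the dual sweep ends with $\norm\omega\le\eta$ and moves $e$ by at most $\eta$. The round thus ends with $\norm z\le3\eta$.
\end{proof}

\begin{remark}
Let $\theta\le\pi/4$, $\theta_*=\theta$ and $k=2N$. Theorems~\ref{thm:lower} and~\ref{thm:two} place the best worst-case error reduction after $k$ subproblems between $\rho(\theta)^k$ and $Ck\,\rho(\theta)^k/\sin^2\theta$. The optimal dimension-free factor is therefore exactly $\rho(\theta)$. It is reached by a method whose distance to the solution never increases.
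\end{remark}

\section{AIPHA: stochastic linear programs}\label{sec:aipha}

For stochastic programs, AIPDA with scenario-wise $A$ is the Asymmetric Inexact Progressive Hedging Algorithm (AIPHA) of \cite{BLP}. A multistage linear program on a finite scenario tree has the form \eqref{linkage} with polyhedral $f$, and \eqref{prox} splits by scenarios for every $\kappa$. Thus Theorems~\ref{thm:random} and~\ref{thm:two} apply to any number of stages. The only extra work compared with progressive hedging is the computation of $\norm{p_k}$ and $\norm{q_k}$.

For two-stage programs the angles are explicit. Let $f_\xi$ be the polyhedral cost of the first-stage decision in scenario $\xi$, with the recourse minimized out and the constraints included. Take $s$ equally likely scenarios, $\H=(\R^n)^s$ with the expectation inner product, and $f(x)=\frac1s\sum_\xi f_\xi(x(\xi))$. Let $\SS$ consist of the decisions that do not depend on $\xi$. Then $V=\prod_\xi V_\xi$, with $V_\xi=(\partial f_\xi(x^*)-w^*(\xi))^\bot$.

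We consider the situation in which only $m$ scenarios, $1\le m<s$, have a kink at $x^*$. Precisely, suppose that $V_\xi$ equals a common subspace $U$, determined by the active first-stage constraints, except in $m$ scenarios. In those, suppose that $V_\xi=U\cap n_i^\bot$ for unit vectors $n_1,\dots,n_m\in U$. Let $g$ be the least positive eigenvalue of $\sum_in_in_i^\top$.

\begin{corollary}\label{cor:slp}
Suppose that the limit is nondegenerate and has this structure. If $\kappa=r^2$, then for every fixed $r$ and every choice of the $\tau_k$, the R-factor is at least $\sqrt{1-g/s}$, unless the error has no component in the planes of angle $\theta$ when the local phase begins.

If instead $\kappa=r=s/g$, with $\tau_k=1/\beta_k$ when $k$ is a power of two and $\tau_k=1$ otherwise, then the R-factor is at most
\[
\exp\big(-c\,g/\sqrt{ms}\,\big),
\]
with $c$ as in Theorem~\ref{thm:const}. When $U=\R^n$, the same bound holds with $\tau_k\equiv1$.
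\end{corollary}

\begin{proof}
On $\SS\cong\R^n$, the operator $P(I-J)P$ is the projection onto $U^\bot$ plus $\frac1s\sum_in_in_i^\top$. Its eigenvalues in $(0,1)$ are the numbers $\sin^2\theta_i$. Hence $\sin^2\theta=g/s$, these eigenvalues are at most $m/s$, and $\SS\cap V^\bot\cong U^\bot$. The first claim follows from the observation at the beginning of Section~\ref{sec:opt}.

For the second claim, $\gamma=r^{-1/2}=\sin\theta$. In the local phase, an iteration with $a_k=1$ removes the component of $e_k$ in $\SS\cap V^\bot$, and that component remains zero afterwards. Theorem~\ref{thm:const} then applies between consecutive powers of two, with $\sin\bar\theta=\sqrt{m/s}$. The exceptional iterations do not increase $\norm{z_k}$, and the accumulated constant $C^{O(\log k)}$ does not affect the R-factor. If $U=\R^n$, there is no component to remove.
\end{proof}

\begin{remark}
The planar case also occurs in stochastic programming. Take a scalar decision, one scenario of probability $10^{-4}$ with cost $|x|$, and a second scenario with cost zero. Then $\sin\theta=10^{-2}$. The ratio $\theta/\pi$ is irrational, because $\cos2\theta$ is rational and different from $0,\pm\frac12,\pm1$. By Theorem~\ref{thm:plane}, progressive hedging asymptotically needs about $46{,}000$ iterations per decimal digit, whatever its fixed penalty. AIPHA with $\tau_k\equiv1$ and $\kappa=r=\cot^2(\theta/2)$ needs about $230$.
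\end{remark}

\section{Conclusions}\label{sec:concl}

Once its metric is separated from that of the subproblems, the correction step of AIPDA accelerates the method. With constant parameters it produces long steps on its own, and gains a factor of order $1/\sin\bar\theta$ over progressive hedging. With relaxation parameters and penalties already permitted by the global convergence theory, it reaches the factor $\tan(\pi/4-\theta/2)$, which no linear-span method improves uniformly in the dimension.

These rates are local. They assume a polyhedral convex function, exact subproblems and a nondegenerate limit, and choosing $\gamma$ requires a lower bound on $\theta$. We give no estimate of the time needed to enter the local phase, whereas restart schemes have global complexity bounds. Algorithm~\ref{alg:two} uses extreme penalties and is meant to establish optimality. Finally, our theorems do not cover the Cournot models or the nonsymmetric metrics in the experiments of \cite{BLP}. Whether the same mechanism explains the advantage of $\kappa=\norm A_2$ observed there remains open.

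\end{document}
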